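# Decentralized Private Learning with Unreliable Communications: The Optimal Accuracy on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated learning over a wireless medium, any broadcast may be overheard. If every packet arrives, differential privacy for $n$ devices costs $n$ times the squared error of a trusted server. However, a packet that the adversary loses is a secret shared by the devices that receive it. We determine what these secrets are worth for every link reliability matrix. The matrix and the adversary define numbers $0=\lambda_0\le\dots\le\lambda_{n-1}$, which we call the secrecy spectrum. We prove that, with $t$ bits broadcast per device and coordinate, no interactive protocol has error below $\sum_k4^{-t\lambda_k}$ times that of a trusted server. We propose a protocol without pre-shared keys, called Soft-Mask, that attains this error on every network with budget $6t$. On dense networks it attains the bound with the exact leading constant. Moreover, we bound the error against an unknown member of any family of coalitions by a convex program. This bound is asymptotically tight when many devices can hear the whole network.

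## I. Introduction

Decentralized learning lets devices train a common model by exchanging updates with their peers. Ye, Liang and Li [1] showed that these exchanges need not be reliable. In their Soft-DSGD, devices broadcast packets with the user datagram protocol (UDP), and a matrix $\mathbf P$ gives the probability that each link delivers a packet. The asymptotic convergence rate is the same as with perfect links.

One of their motivations is privacy, which broadcasting puts at risk. The standard remedy is differential privacy [2]. A trusted server adds noise once, to the sum of the updates. When the adversary hears all messages, each of the $n$ devices must in effect add its own noise, and the squared error grows by a factor of order $n$ [3], [4].

Secret randomness removes this factor, through secure aggregation [5] or through noise that cancels in the sum [6]–[9]. These works do not limit the amount of secret randomness. Key rates have been determined for exact summation over finite fields, with perfect secrecy [10], [11] or bounded leakage [12]. It is also known that erasures can be turned into secret keys [13]–[15].

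Nevertheless, these results do not give the accuracy available on a given lossy network. Its secrets are limited, unevenly distributed, and held by random overlapping groups of devices. To our knowledge, the optimal error between the two extremes has not been characterized for such networks.

In this paper, we characterize it for every $\mathbf P$, up to a universal constant in the airtime. The lower bound covers nonlinear protocols with any number of rounds and free public discussion. In this sense unreliable links can outperform perfect ones by the full factor $n$.

Several ingredients are classical:

- The spectrum is the principal sequence of partitions [16] of a weighted hypergraph.
- Tree packings appear in key agreement [17] and minimum-cut algorithms [18].
- Pairwise cancelling Gaussian masks come from [6], [7].
- The converse uses independence given a transcript, as in [3], [19], and a score argument in the style of [20].

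The main new steps are a determinant argument that combines all scales of the spectrum in one lower bound, and a tree of masks whose error does not depend on its depth.

Section II states the problem, and Section III presents Soft-Mask. Section IV contains the main theorems, Section V evaluates them on examples, and Section VI concludes. The proofs are in the Appendix.

## II. Decentralized Private Aggregation

### A. Setting

There are $N$ devices. Device $i$ holds $M$ records $z_{i,r}$ in the unit ball of $\mathbb R^d$, with sum $s_i$. The devices must announce an estimate $\hat s$ of $s=\sum_is_i$.

A passive adversary, specified in Section III, obtains a view $Y$. Two datasets are *neighbours* if one arises from the other by replacing one record of one honest device by zero. A protocol is *$\mu$-private* if the laws of $Y$ under any two neighbours satisfy
$$D_{\rm KL}(P_Y\,\|\,P'_Y)\le\mu^2/2. \tag{1}$$
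Pure $\mu$-differential privacy and $\mu^2/2$-concentrated differential privacy both imply (1) [21], so our lower bounds apply to them. A trusted server using the Gaussian mechanism has squared error $d/\mu^2$.

### B. Motivating Applications

*1) Decentralized estimation.* For the loss $\frac12\|\theta-z\|^2$, the excess empirical risk of $\theta=\hat s/(NM)$ is $\|\hat s-s\|^2/(2N^2M^2)$. Our results therefore describe the minimax risk of this learning problem.

*2) Decentralized training.* If the records are clipped gradients, each gradient step is one aggregation. By the chain rule, $R$ steps that are each $\mu/\sqrt R$-private are together $\mu$-private.

### C. Notation

We write $h$ for differential entropy in nats and $e_i$ for a standard basis vector. For numbers $u_i$ and vectors $x_i$, we put $u(S)=\sum_{i\in S}u_i$ and $x(S)=\sum_{i\in S}x_i$. Finally, $\operatorname{mmse}(x|Z)=\frac1d\mathbb E\|x-\mathbb E[x|Z]\|^2$.

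## III. Soft-Mask

### A. Unreliable communications with UDP

In each of $T$ slots, every device broadcasts one packet of $B$ bits. As in [1], device $j$ receives the packet of device $i$ with probability $p_{i,j}$, independently over links and slots, and $p_{i,i}=0$. We do not require symmetry. A device *holds* a packet if it sent or received it.

The adversary consists of a coalition $C$ of devices and an eavesdropper, numbered $0$, that receives from device $i$ with probability $p_{i,0}$. Either may be absent. Let $V$ be the set of the $n\ge1$ honest devices. The adversary misses a packet of $i\in V$ with probability
$$q_i=\prod_{j\in C\cup\{0\}}(1-p_{i,j}).$$

For $H\subseteq V$, let $\omega(H)$ be the expected number of packets per slot that are missed by the adversary and held by exactly the devices in $H$. For a partition $\mathcal P$ of $V$, the total weight of the sets that meet at least two parts is
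$$c(\mathcal P)=\sum_{S\in\mathcal P}\sum_{i\in S}q_i\Big(1-\prod_{j\in V\setminus S}(1-p_{i,j})\Big).$$

Let $\Gamma$ be the largest convex function on $\{0,\dots,n-1\}$ with $\Gamma(|\mathcal P|-1)\le c(\mathcal P)$ for all $\mathcal P$. The **secrecy spectrum** is given by $\lambda_0=0$ and $\lambda_k=\Gamma(k)-\Gamma(k-1)$. We define
$$\mathcal L(t)=\sum_{k=0}^{n-1}4^{-t\lambda_k}.$$
A *corner* of $\Gamma$ is an endpoint of its domain or a point where its slope changes. The following lemma is proved in the Appendix.

**Lemma 1.** *(a) For each corner $k$ there is a partition with $k+1$ parts and $c(\mathcal P)=\Gamma(k)$. These partitions are nested.*

*(b) There is a random spanning tree on $V$ whose edges $f$ carry labels $H_f\supseteq f$ and lengths $\lambda_f$, such that the lengths are always a permutation of $\lambda_1,\dots,\lambda_{n-1}$ and*
$$\mathbb E\sum_{f:H_f=H}\lambda_f\le\omega(H)\qquad\text{for all }H.$$

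**Remark 1.** Part (a) locates the bottlenecks at every scale and is used in the converse. Part (b) tells the devices how to spend their secret packets.

### B. Algorithm

A *design* consists of noise variances $v_i>0$ for $i\in V$ and mask variances $a_f\ge0$ for pairs $f=\{i,j\}$. Put
$$\mathbf\Sigma=\operatorname{diag}(v)+\sum_{f=\{i,j\}}a_f(e_i-e_j)(e_i-e_j)^T,\qquad b_f=\tfrac12\log_2\Big(1+\frac{a_f}{v_i}+\frac{a_f}{v_j}\Big).$$
The design is *admissible* if $\mathbf\Sigma\succeq e_ie_i^T$ for every $i$, or equivalently $\mathbf\Sigma^{-1}[i,i]\le1$. Its *cost* is $v(V)$.

A *plan with budget $t$* is a random admissible design, taking finitely many values, in which each pair with $a_f>0$ has a label $H_f\supseteq f$ and
$$\mathbb E\sum_{f:H_f=H}b_f\le t\,\omega(H)\qquad\text{for all }H. \tag{2}$$

**Algorithm 1: Soft-Mask**

1. Split the coordinates into blocks, one for each design of the plan, with sizes proportional to the probabilities.
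2. Each honest device broadcasts $T$ uniformly random packets, without retransmission. It then reports which packets it received.
3. Assign each packet with honest holder set $H$ to a random (block, pair) labelled $H$. The probabilities are proportional to the block length times $b_f$.
4. Each pair hashes its packets to a key with a public random binary matrix.
5. The key selects a mask from a public codebook with independent $\mathcal N(0,a_f/\mu^2)$ entries. One member adds the mask to its sum on that block, and the other subtracts it.
6. Each honest device adds independent $\mathcal N(0,v_i/\mu^2)$ noise and publishes its vector. Coalition members publish $s_i$. The sum of the published vectors is $\hat s$.

## IV. Accuracy Analysis

### A. Assumptions

**Assumptions on protocols.** Devices have independent private coins and common public coins. Besides the lossy slots, they may send any finite number of reliable public messages, of any size and at any stage. Every message is an arbitrary measurable function of what its sender knows, and $\hat s$ is public. The view $Y$ contains everything public, the records and coins of the coalition, and every packet that the adversary receives.

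**Assumptions on sizes.** The network, the adversary and $\mu$ are fixed, while
$$d,T,B\to\infty,\qquad M/\sqrt d\to\infty,\qquad TB/d\to t>0.$$
Thus $t$ is the number of lossy bits per device and coordinate. We write $\mathcal E(t)$ for the limiting value of
$$\mathcal E_d=\inf_{\mu\text{-private protocols}}\ \sup_{\text{data}}\ \frac{\mu^2}{d}\,\mathbb E\|\hat s-s\|^2 .$$
Lower bounds refer to the limit inferior and upper bounds to the limit superior.

Reliable messages are not charged to $t$, which strengthens the lower bounds. Soft-Mask uses them only for $o(d)$ bits of reports and for one ordinary, non-private summation.

### B. Three Lemmas

The following lemmas are proved in the Appendix. The first reduces upper bounds to the construction of plans.

**Lemma 2.** *$\mathcal E(t)$ is at most the expected cost of any plan with budget $t$.*

For the lower bounds we use random data. Fix $\sigma>0$ and $0<\alpha<1$, and put $\beta=\sigma^{-2}+\mu^2/\alpha^2$. Choose $m\le M$ with $m/\sqrt d\to\infty$ and $m/d\to0$. Draw independent vectors $x_i\sim\mathcal N(0,\sigma^2\mathbf I)$ and $g_{i,r}\sim\mathcal N(0,\mathbf I)$, and set
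$$\tilde z_{i,r}=x_i/m+\alpha g_{i,r}/\sqrt d,\qquad r\le m.$$
The record $z_{i,r}$ equals $\tilde z_{i,r}$ if $r\le m$ and $\|\tilde z_{i,r}\|\le1$, and is zero otherwise. Let $\mathbf X$ be the $n\times d$ matrix with rows $x_i$, $i\in V$.

**Lemma 3.** *We have $\mathbb E\|s_i-x_i\|^2=o(d)$. For every $\mu$-private protocol there is a positive definite $n\times n$ matrix $\mathbf F$ with $\mathbf F[i,i]\le\beta$ such that, for every $\mathbf A$ of full row rank,*
$$h(\mathbf{AX}\mid Y)\ge\frac d2\ln\det\big(2\pi e\,\mathbf A\mathbf F^{-1}\mathbf A^T\big).$$

**Lemma 4.** *Split the devices into groups. Let $Z$ consist of the reception pattern, everything public, and a set of packets determined by the pattern. Suppose this set includes every packet held in two different groups. Then the private variables ($x_i$, records and coins) of different groups are independent given $Z$.*

**Remark 2.** By Lemma 3, privacy keeps partial sums uncertain. By Lemma 4, these uncertainties can cancel in the total only through packets that cross between groups and escape the adversary.

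### C. Optimal Accuracy

**Theorem 1.** *For every reliability matrix, every adversary and every $t>0$,*
$$\mathcal L(t)\le\mathcal E(t)\le\min\{\mathcal L(t/6),\ 2\mathcal L(t/2)-1\}. \tag{3}$$
*If $D=\min_{i\in V}\sum_{j\in V}p_{i,j}>1$, then for every $\delta>0$ also*
$$\mathcal E(t)\le(1+\delta)\mathcal L(t)+\frac nD\Big((1+\delta^{-1})\ln D+2t\Big). \tag{4}$$

Hence the spectrum determines the airtime needed for any target error within a factor of six, whatever the size or shape of the network. By (4), $\mathcal E(t)/\mathcal L(t)\to1$ along any sequence of networks with $D\to\infty$ and $\mathcal L(t)\gg(n/D)(\ln D+t)$.

The spectrum can be bounded using the mixing matrices of Soft-DSGD. For a symmetric doubly stochastic $\mathbf W$, let $\widetilde{\mathbf W}$ be the random mixing matrix of [1]. Its mean $\overline{\mathbf W}$ is stochastic, with off-diagonal entries $w_{i,j}p_{i,j}$. The quantity minimized in [1] is $\rho=\lambda_{\max}(\mathbb E\widetilde{\mathbf W}^T\widetilde{\mathbf W}-\mathbf{11}^T/N)$.

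**Corollary.** *Let $\mathbf P$ be symmetric, $C=\emptyset$ and $q=\min_iq_i>0$. Let $0=\nu_0\le\nu_1\le\cdots$ be the eigenvalues of $\mathbf I-\overline{\mathbf W}$. Then*
$$\mathcal E(t)\le1+2\sum_{k\ge1}2^{-tq\nu_k}.$$
*In particular, if $\rho<1$, then $\mathcal E(t)\le2$ for $t\ge\log_2(2N)/\big(q(1-\sqrt\rho)\big)$.*

**Consistency with local and central privacy.** If the adversary hears every packet, all $\lambda_k$ vanish and $\mathcal E(t)=n$ for every $t$. If $\lambda_1>0$, then $\mathcal E(t)$ tends exponentially to the central value $1$.

### D. An Unknown Adversary

The devices may know only that the adversary belongs to a finite family $\mathfrak F$, such as all small coalitions. Define $\mathcal E_{\mathfrak F}(t)$ by requiring one protocol to be $\mu$-private against every member. For a member and a set $A$ of its honest devices, put $\tau(A)=\sum_{H\cap A\ne\emptyset}\omega(H)$. Let
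$$\mathcal G(t)=\inf\Big\{\sum_{i=1}^N4^{-b_i}:\ b\ge0,\ \ b(A)\le t\,\tau(A)\text{ for every member and every such }A\Big\}.$$

**Theorem 2.** *On every network, $\mathcal E_{\mathfrak F}(t)\ge\mathcal G(t)$.*

*Conversely, for $p_0,\delta\in(0,1)$ there is $L_0$ with the following property. Let $U$ be a set of $L\ge L_0$ devices with $p_{i,j}\ge p_0$ for all $j\in U$ and $i\ne j$. If each coalition contains at most $\ell$ members of $U$, then*
$$\mathcal E_{\mathfrak F}(t)\le(1+\delta)^2\,\mathcal G\big((1-\delta)t\big)+(1+\delta)\Big(L+\frac1\delta+\frac{\ell N}{\delta L}\Big).$$

The remaining links are arbitrary. For fixed $\ell$ and $\delta$, and $L$ of order $\sqrt N$, the last term is $O(\sqrt N)$.

## V. Examples

*a) Equal links.* Let $C=\emptyset$, and let all links, including those to the eavesdropper, have reliability $p$. The function $u\mapsto1-(1-p)^u$ is concave, and $\sum_S|S|(n-|S|)\ge n(|\mathcal P|-1)$. Hence $c(\mathcal P)\ge\lambda(|\mathcal P|-1)$, with equality for singletons, where
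$$\lambda=\frac n{n-1}(1-p)\big(1-(1-p)^{n-1}\big).$$
So $\lambda_k=\lambda$ for all $k\ge1$. This rate vanishes at $p=0$ and at $p=1$, so the best links for private learning are lossy.

*b) A line.* Let only consecutive devices hear each other, with reliability $p$, and let $C=\emptyset$ and $q_i=q$. A partition with $k+1$ parts separates at least $k$ consecutive pairs, and a partition into intervals separates exactly $k$. Thus $qpk\le\Gamma(k)\le2qpk$. By (3) and inequality (5) below, reaching $\mathcal E\le2$ takes $t=\Theta(\log n/(pq))$. Slow mixing therefore need not make privacy expensive.

*c) The geometric networks of [1].* There the devices lie in the unit square, and reliability is a fixed Gaussian function of distance. All links therefore have reliability at least some $p_0>0$. Let any $\ell$ devices collude, and let $\bar q$ be the minimum over coalitions of $\frac1N\sum_{i\notin C}q_i$.

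By concavity, $\tau(A)\ge\bar q|A|(1-(1-p_0)^N)$, so $b_i=t\bar q(1-(1-p_0)^N)$ is feasible. The constraint for $A=V$ and Jensen's inequality give a matching lower bound on $\mathcal G$. For fixed $t$ and $\ell$, Theorem 2 yields
$$\mathcal E_{\mathfrak F}(t)=N\big(4^{-t\bar q}+o(1)\big)\qquad(N\to\infty).$$

## VI. Conclusion and Future Work

We have shown that the secrecy spectrum governs the accuracy of private aggregation on every broadcast erasure network. The exact constant in the airtime remains open on sparse networks. So does the case of an unknown adversary without a set $U$ as in Theorem 2. Our results are asymptotic in the dimension and concern passive adversaries. They also use exponentially large random codebooks, which a practical scheme would have to replace.

## Appendix

We repeatedly use the following fact. If $z_0\le z_1\le\cdots$ and $\sum_{j\le k}y_j\le\sum_{j\le k}z_j$ for all $k$, then
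$$\sum_j4^{-y_j}\ge\sum_j4^{-z_j}. \tag{5}$$
Indeed, $4^{-y}\ge4^{-z}-(\ln4)4^{-z}(y-z)$ by convexity, and summation by parts gives $\sum_j4^{-z_j}(y_j-z_j)\le0$.

### A. Proof of Lemma 1

For a family $\mathcal H$ of subsets of $V$, possibly of weight zero, let $\kappa(\mathcal H)$ be the number of connected components of $(V,\mathcal H)$. Adding a set to a larger family merges fewer components, so $\kappa$ is supermodular.

(a) For $\xi\ge0$, the function $G_\xi(\mathcal H)=\sum_{H\notin\mathcal H}\omega(H)-\xi\kappa(\mathcal H)$ is submodular. Its minimum equals $\min_{\mathcal P}(c(\mathcal P)-\xi|\mathcal P|)$. To see this, pass from a family to its components, and from a partition to all subsets of its parts.

Let $\mathcal H$ and $\mathcal H'$ be minimizers for $\xi<\xi'$. Submodularity gives
$$G_\xi(\mathcal H\cup\mathcal H')+G_{\xi'}(\mathcal H\cap\mathcal H')\le G_\xi(\mathcal H)+G_{\xi'}(\mathcal H')-(\xi'-\xi)\big(\kappa(\mathcal H\cap\mathcal H')-\kappa(\mathcal H')\big).$$
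Minimality forces $\kappa(\mathcal H\cap\mathcal H')=\kappa(\mathcal H')$. So $\mathcal H'$ has the same components as $\mathcal H\cap\mathcal H'$, and they refine those of $\mathcal H$.

At a corner, the largest convex minorant is attained by a partition. For a corner $k\ge1$, this partition is a minimizer for every $\xi\in(\lambda_k,\lambda_{k+1})$, where $\lambda_n=\infty$. The corner $k=0$ corresponds to $\{V\}$. This proves nestedness.

(b) There are finitely many labelled trees with the prescribed lengths. By the separation theorem, it suffices to find, for any prices $y(H)\ge0$, one tree with $\sum_f\lambda_fy(H_f)\le\sum_Hy(H)\omega(H)$.

Process all subsets $H$ in increasing order of price. For each $H$, join the components that it meets by a forest of pairs inside $H$, labelled $H$. Give the lengths $\lambda_1,\lambda_2,\dots$ to the edges in decreasing order of price.

Let $\mathcal P_\xi$ be the partition into components of $\{H:y(H)\le\xi\}$. Exactly $|\mathcal P_\xi|-1$ edges have price above $\xi$, and every set crossing $\mathcal P_\xi$ has price above $\xi$. Therefore
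$$\sum_f\lambda_fy(H_f)=\int_0^\infty\Gamma(|\mathcal P_\xi|-1)\,d\xi\le\int_0^\infty c(\mathcal P_\xi)\,d\xi\le\sum_Hy(H)\omega(H).\qquad\blacksquare$$

### B. Proof of Lemma 2

We use the soft covering lemma [22], [23], which holds for Gaussian channels. Suppose an input law and a memoryless channel have mutual information less than $b$ bits. Draw $2^{\lceil bd'\rceil}$ independent codewords of length $d'$ from the product input law, and send a uniformly chosen one. Then the expected total variation distance between the output law given the codebook and the product output law tends to zero.

*Keys.* Add $\epsilon>0$ to every $v_i$, but keep the original allocation in Step 3. Admissibility is preserved, and every positive $b_f$ strictly decreases. Choose each key rate strictly between the new and the old value.

By (2) and the law of large numbers, with probability $1-o(1)$ the missed bits assigned to each key exceed its length by $\Omega(d)$. The random hash restricted to those bits is then surjective with probability $1-o(1)$. Different keys use disjoint packets. On this event the keys are therefore jointly uniform, even given the pattern, the public coins and all packets the adversary has received.

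*Masks.* The channel from a mask $W$ to $(W+n_i,-W+n_j)$, where $n_i,n_j$ are the local noises, has mutual information equal to the new $b_f$. By soft covering, we may replace this codeword by a fresh Gaussian vector at a cost of $o(1)$ in total variation. This is valid because all other masks and noises are independent of it, of its codebook and of $n_i,n_j$.

The local noises are still present afterwards, so we can replace the masks one at a time. Uniformly in the data, the view is thus within some $\eta=o(1)$ of an ideal view. In the ideal view, the honest sums are perturbed by Gaussian noise with covariance $\mathbf\Sigma/\mu^2$ in each coordinate. By admissibility, neighbouring ideal laws satisfy $D_{\rm KL}(Q\|Q')\le\mu^2/2$.

*Privacy.* Let $P,P'$ be the real laws and $\Lambda=dP/dP'$. The view is a randomized function of the honest sums plus their local noises. Hence $\mathbb E_P\Lambda\le K_0:=\exp(\mu^2/\epsilon)$.

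Let $\phi$ be $\ln\Lambda$ clipped to $[-R,R]$. Then $\mathbb E_P\phi\ge D_{\rm KL}(P\|P')-K_0e^{-R}$ and $\mathbb E_{P'}e^\phi\le1+e^{-R}$. The variational inequality $D_{\rm KL}(Q\|Q')\ge\mathbb E_Q\phi-\ln\mathbb E_{Q'}e^\phi$ gives
$$D_{\rm KL}(P\|P')\le D_{\rm KL}(Q\|Q')+(K_0+1)e^{-R}+2R\eta+\eta e^R .$$
With $e^R=\eta^{-1/2}$, the extra terms vanish. Running the protocol with any $\mu'<\mu$ therefore gives (1) for large $d$.

*Error.* The masks cancel exactly. The normalized error thus tends to $(\mu/\mu')^2(\mathbb E\,v(V)+n\epsilon)$. Let $\epsilon\to0$ and $\mu'\to\mu$. $\blacksquare$

### C. Proof of Lemma 3

We have $\mathbb E\|\sum_r\tilde z_{i,r}-x_i\|^2=\alpha^2m=o(d)$. Each $\tilde z_{i,r}$ is an isotropic Gaussian with $\mathbb E\|\tilde z_{i,r}\|^2\to\alpha^2<1$. So it leaves the unit ball with exponentially small probability, and truncation contributes $o(1)$. This proves the first claim.

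The law of $\mathbf X$ given $Y$ is a mixture of its Gaussian laws given $\tilde z$, which share one covariance. It therefore has a smooth density with finite Fisher information. Its score in $x_i$ is
$$\psi_i=-\frac{x_i}{\sigma^2}+\frac{\sqrt d}{\alpha m}\sum_{r\le m}\mathbb E[g_{i,r}\mid\mathbf X,Y].$$

The vector $g_{i,r}$ is independent of $\mathbf X$ and of all other records. Conditioning on these and comparing with the dataset in which this record is zero, (1) gives $I(g_{i,r};Y\mid\mathbf X)\le\mu^2/2$. A law with mean $a$ has divergence at least $\|a\|^2/2$ from the standard Gaussian. Hence
$$\mathbb E\big\|\mathbb E[g_{i,r}\mid\mathbf X,Y]\big\|^2\le\mu^2.$$

Put $\mathbf F[i,j]=\mathbb E\langle\psi_i,\psi_j\rangle/d$. The second term of $\psi_i$ has mean zero given $\mathbf X$. So $\mathbf F\succeq\sigma^{-2}\mathbf I$, and the triangle inequality gives $\mathbf F[i,i]\le\beta$.

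Let $\mathbf A$ have $k$ rows. Multiplying $\mathbf A$ on the left by an invertible matrix changes both sides of the claim equally, so assume $\mathbf A\mathbf F^{-1}\mathbf A^T=\mathbf I$. Put $\mathbf B=\mathbf F^{-1}\mathbf A^T$, so that $\mathbf{AB}=\mathbf I$.

By integration by parts, the score of $\mathbf{AX}$ given $Y$ is $\mathbb E[\mathbf B^T\psi\mid\mathbf{AX},Y]$. Its mean square is at most $d\operatorname{tr}(\mathbf B^T\mathbf F\mathbf B)=dk$. Stam's inequality [24] states that a density on $\mathbb R^p$ with Fisher information $I$ has entropy at least $\frac p2\ln(2\pi ep/I)$. Applying it conditionally on $Y$, and then Jensen's inequality, gives $h(\mathbf{AX}|Y)\ge\frac{dk}2\ln(2\pi e)$. $\blacksquare$

### D. Proof of Lemma 4

The groups are independent given the pattern and the public coins. Reveal the other items of $Z$ in chronological order. Everything that enters a group from outside belongs to $Z$. So each item is a function of the earlier items and the private variables of the sender's group. Conditioning on it changes only that group's factor of the conditional law, which remains a product. $\blacksquare$

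### E. Proof of Theorem 1

**Lower bound.** Take protocols within $o(1)$ of optimal, and use the random data of Section IV-B. For a partition $\mathcal P$ of $V$, let $Z_{\mathcal P}$ consist of $Y$, the pattern, and all missed packets held in two different parts. The pattern has $N^2T=o(d)$ bits. So the entropy of $Z_{\mathcal P}$ given $Y$ is at most $(tc(\mathcal P)+\eta)d$ bits, where $0\le\eta=o(1)$. By Lemma 4, with $C$ as one more group, the vectors $x(S)$, $S\in\mathcal P$, are independent given $Z_{\mathcal P}$.

*Step 1: one vector of variances for all scales.* If $\mathcal Q$ refines $\mathcal P$, then $Z_{\mathcal Q}$ contains $Z_{\mathcal P}$. For $S\in\mathcal P$, independence then gives
$$\operatorname{mmse}(x(S)|Z_{\mathcal P})\ge\sum_{S'\in\mathcal Q,\,S'\subseteq S}\operatorname{mmse}(x(S')|Z_{\mathcal Q}).$$
All these terms are positive, because even $\tilde z$ does not determine $x(S')$.

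Give $V$ the mass $\operatorname{mmse}(x(V)|Y)$. Descend the chain of Lemma 1(a), splitting the mass of each part among its children in proportion to their terms. This yields $u_i>0$ such that $u(S)\ge\operatorname{mmse}(x(S)|Z_{\mathcal P})$ for every part $S$ of every partition in the chain.

The adversary knows $\hat s$ and the coalition's sums, and $\mathcal E_d\le n$ by the local Gaussian mechanism. Lemma 3 therefore gives
$$u(V)\le\mathcal E_d/\mu^2+o(1). \tag{6}$$

*Step 2: determinants.* Let $\mathbf U=\operatorname{diag}(u)$. Let $\mathcal P$ be the partition at a corner $k$, and let the rows of $\mathbf A$ be the indicators of its parts. The Gaussian maximum entropy bound gives
$$h(\mathbf{AX}|Z_{\mathcal P})\le\frac d2\ln\det(2\pi e\,\mathbf{AUA}^T).$$
The difference $h(\mathbf{AX}|Y)-h(\mathbf{AX}|Z_{\mathcal P})$ is at most the entropy of $Z_{\mathcal P}$ given $Y$. With Lemma 3, this yields
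$$\frac{\det(\mathbf A\mathbf F^{-1}\mathbf A^T)}{\det(\mathbf{AUA}^T)}\le4^{t\Gamma(k)+\eta}. \tag{7}$$

*Step 3: eigenvalues.* Write the eigenvalues of $\mathbf U^{1/2}\mathbf F\mathbf U^{1/2}$ as $4^{-y_0}\ge4^{-y_1}\ge\cdots$. The left side of (7) is the determinant of the compression of the inverse of this matrix to a subspace of dimension $k+1$. By Cauchy interlacing, it is at least $4^{y_0+\dots+y_k}$. Thus, at every corner,
$$y_0+\dots+y_k\le t\Gamma(k)+\eta .$$
The left side is convex in $k$, and $\Gamma$ is linear between corners. So the inequality holds for all $k$. Applying (5) to $y_j-\eta$ and $t\lambda_j$ gives
$$\beta\,u(V)\ge\operatorname{tr}(\mathbf{UF})=\sum_j4^{-y_j}\ge4^{-\eta}\mathcal L(t).$$
Combine this with (6). Let $d\to\infty$, and then $\sigma\to\infty$ and $\alpha\to1$. We obtain $\mathcal E(t)\ge\mathcal L(t)$.

**Upper bound in (3).** Draw the tree of Lemma 1(b), and give edge $f$ the allowance $b=t\lambda_f$. If $b<2$, raise the allowance to $2$ with probability $b/2$ and delete the edge otherwise. This preserves the expected allowance.

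In each component of the resulting forest, add $1$ to the noise variance of one root. For an edge with allowance $b$, put $\gamma=2^{-b}$. Add $\gamma$ to the noise variance of both endpoints, and set $a_f=(\gamma^{-1}-\gamma)/2$. Then $b_f\le\frac12\log_2(1+2a_f/\gamma)=b$, so (2) holds.

The edge $\{i,j\}$ contributes to the quadratic form $\zeta^T\mathbf\Sigma\zeta$ the amount
$$\gamma(\zeta_i^2+\zeta_j^2)+a_f(\zeta_i-\zeta_j)^2=\frac\gamma2(\zeta_i+\zeta_j)^2+\frac1{2\gamma}(\zeta_i-\zeta_j)^2\ge|\zeta_i^2-\zeta_j^2|.$$
Summing along the path from any device $i$ to its root, and adding the root's own term, gives $\zeta^T\mathbf\Sigma\zeta\ge\zeta_i^2$. The design is therefore admissible.

Its expected cost is $1+\sum_{k\ge1}\varphi(t\lambda_k)$, where $\varphi(b)=1-b/4$ for $b\le2$ and $\varphi(b)=2^{1-b}$ for $b\ge2$. We have
$$\varphi(b)\le\min\{4^{-b/6},\,2^{1-b}\}.$$
For $b\ge2$ this is immediate. For $b\le2$ it follows from the tangents to these two convex functions at $0$ and at $2$, respectively. Lemma 2 now gives (3).

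**Upper bound (4).** Put $K=1+1/\delta$, and call a device with noise variance $K$ a *hub*. To *attach* a device $i$ to a hub $j$ with $b$ bits, set
$$v_i=\min\{1,(1+\delta)4^{-b}\},\qquad a=\frac{K(1-v_i)}{K-1+v_i}.$$
Minimizing over $\zeta_j$ shows that
$$K\zeta_j^2+v_i\zeta_i^2+a(\zeta_i-\zeta_j)^2\ge\Big(v_i+\frac{aK}{a+K}\Big)\zeta_i^2=\zeta_i^2. \tag{8}$$
So any number of devices can be attached to one hub admissibly. If $v_i=1$, there is no mask. Otherwise
$$1+\frac a{v_i}+\frac aK=\frac K{(K-1+v_i)v_i}\le4^b,$$
so the mask uses at most $b$ bits.

Draw the tree of Lemma 1(b) and root it. Independently, make each device a hub with probability $\epsilon=(\ln D)/D$. Consider a non-hub with parent edge $f$. If $H_f$ contains a hub, attach the device to one such hub with $t\lambda_f$ bits and label $H_f$. All remaining non-hubs get noise variance $1$. This is a plan with budget $t$.

Since $1\le4^{-t\lambda_f}+2t\lambda_f$, the expected cost is at most
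$$(1+\delta)\mathcal L(t)+\epsilon nK+2t\sum_H\omega(H)(1-\epsilon)^{|H|}.$$
The last sum is at most $\sum_{i\in V}\prod_{j\in V}(1-\epsilon p_{i,j})\le ne^{-\epsilon D}=n/D$. Lemma 2 gives (4). $\blacksquare$

### F. Proof of the Corollary

The rows of $\mathbf W$ sum to one. So the probability that $i\in S$ is heard outside $S$ is at least $\sum_{j\notin S}w_{i,j}p_{i,j}$. For a partition with $k+1$ parts, Ky Fan's minimum principle gives
$$c(\mathcal P)\ge q\sum_{S\in\mathcal P}\frac{\mathbf 1_S^T(\mathbf I-\overline{\mathbf W})\mathbf 1_S}{|S|}\ge q(\nu_0+\dots+\nu_k).$$
The right side is convex in $k$, so it is at most $\Gamma(k)$. By (5), $\mathcal L(t/2)\le\sum_k2^{-tq\nu_k}$, and (3) gives the first claim.

For $\zeta\perp\mathbf 1$, Jensen's inequality gives $\|\overline{\mathbf W}\zeta\|^2\le\rho\|\zeta\|^2$. Hence $\nu_1\ge1-\sqrt\rho$, which gives the second claim. $\blacksquare$

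### G. Proof of Theorem 2

**Lower bound.** Use the same random data. Let $Z$ contain the pattern, everything public and all packets, and put $u_i=\operatorname{mmse}(x_i|Z)$. By Lemmas 3 and 4, the normalized error is at least $\mu^2\sum_iu_i-o(1)$.

Fix an adversary and a set $A$ of its honest devices. Let $\mathbf X_A=(x_i)_{i\in A}$, and obtain $Z_A$ from $Z$ by keeping only the packets held in $A$. Both $Y$ and $Z$ are functions of $Z_A$ and the private variables outside $A$. By Lemma 4,
$$h(\mathbf X_A|Z)=h(\mathbf X_A|Z_A,Y)\ge h(\mathbf X_A|Y)-(t\tau(A)+\eta)\,d\ln2,\qquad 0\le\eta=o(1).$$
The left side is at most $\frac d2\sum_{i\in A}\ln(2\pi eu_i)$. For the right side, use Lemma 3 together with $\det((\mathbf F^{-1})_{AA})\ge1/\det(\mathbf F_{AA})\ge\beta^{-|A|}$. This yields
$$\sum_{i\in A}\log_4\frac1{\beta u_i}\le t\tau(A)+\eta .$$

Put $b_i=\max\{0,\log_4(1/(\beta u_i))-\eta\}$. Applying the last inequality to $\{i\in A:b_i>0\}$ shows that $b$ is feasible for every adversary. Hence $\beta\sum_iu_i\ge4^{-\eta}\mathcal G(t)$. Take limits as before.

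**Upper bound.** Fix $b$ feasible for $\mathcal G(t)$. Every device broadcasts random packets and reports its receptions. For $i\notin U$ and $j\in U$, the pair $(i,j)$ hashes *all* packets that both hold to $\lfloor(1-\delta/2)b_id/L\rfloor$ bits. The hashes are independent public random binary matrices.

*Secrecy of the keys.* Fix an adversary. Let $\Pi$ be a nonempty set of honest pairs with $b_i>0$. Let $\chi$ be the expected number of missed packets per slot that are held by both members of some pair in $\Pi$.

Let $A$ be the set of devices $i\notin U$ that occur in $\Pi$, and let $A'$ contain those that occur at least $k$ times. Receptions at honest members of $U$ are independent of all other receptions. Hence
$$\chi\ge p_0\tau(A),\qquad\chi\ge\big(1-(1-p_0)^k\big)\tau(A').$$
Choosing first $k$ and then $L_0$ large in terms of $p_0$ and $\delta$, we get
$$\sum_{(i,j)\in\Pi}\frac{b_i}L\le b(A')+\frac kLb(A)\le t\chi\Big(\frac1{1-(1-p_0)^k}+\frac k{Lp_0}\Big)\le\Big(1+\frac\delta2\Big)t\chi .$$
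So, with probability $1-o(1)$, the missed bits available to $\Pi$ exceed the total length of its keys by $\Omega(d)$.

A nonzero combination of key bits that involves exactly the pairs in $\Pi$ is a uniformly random linear form in those missed bits. By a union bound, with probability $1-o(1)$ no such form vanishes, for any $\Pi$. The keys of honest pairs are then jointly uniform given the adversary's information. Keys with a corrupt member depend only on packets that the adversary already holds.

*Masks.* Split the coordinates publicly and uniformly at random into $L$ nearly equal blocks, indexed by $U$. In block $j$, device $j$ is a hub and the other members of $U$ have noise variance $1$. Attach every $i\notin U$ to $j$ with $(1-\delta)b_i$ bits, and add $\epsilon=\ell/(\delta L)$ to its noise variance. The key rates exceed these allowances, so the soft covering and continuity arguments of Lemma 2 apply.

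In a block with an honest hub, (8) gives admissibility on the honest devices. In a block with a corrupt hub, every honest device still has noise variance at least $\epsilon$, or at least $1$ if it lies in $U$. Each coordinate lies in such a block with probability at most $\ell/L+o(1)$. The divergence between neighbours is therefore at most $(1+\delta)\mu^2/2+o(1)$.

Multiplying all variances by a factor arbitrarily close to $1+\delta$ from above restores (1). The normalized error is thus at most
$$(1+\delta)\Big((1+\delta)\sum_i4^{-(1-\delta)b_i}+L+\frac1\delta+N\epsilon\Big).$$
The infimum of $\sum_i4^{-(1-\delta)b_i}$ over feasible $b$ is $\mathcal G((1-\delta)t)$. $\blacksquare$

## References

[1] H. Ye, L. Liang, and G. Y. Li, "Decentralized federated learning with unreliable communications," arXiv:2108.02397, 2021.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

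[3] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: Simultaneously solving how and what," CRYPTO, 2008.

[4] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," ICLR, 2023.

[5] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," CCS, 2017.

[6] C. Sabater, A. Bellet, and J. Ramon, "An accurate, scalable and verifiable protocol for federated differentially private averaging," *Machine Learning*, 2022.

[7] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, and R. Guerraoui, "The privacy power of correlated noise in decentralized learning," ICML, 2024.

[8] S. Vithana, V. R. Cadambe, F. P. Calmon, and H. Jeong, "Correlated privacy mechanisms for differentially private distributed mean estimation," arXiv:2407.03289, 2024.

[9] M. Pathegama, S. Avasarala, V. R. Cadambe, and J. Ziani, "Local differential privacy with correlated noise achieves central-DP optimal cost," arXiv:2605.30476, 2026.

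[10] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," arXiv:2205.08458, 2022.

[11] H. Sun, "The capacity of interactive secure summation," arXiv:2610.29954, 2026.

[12] R. A. Chou, J. Kliewer, and A. Yener, "Private sum computation: Trade-offs between communication, randomness, and privacy," arXiv:2602.06238, 2026.

[13] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, 1993.

[14] I. Safaka et al., "Exchanging secrets without using cryptography," arXiv:1105.4991, 2011.

[15] L. Czap, V. M. Prabhakaran, C. Fragouli, and S. Diggavi, "Secret communication over broadcast erasure channels with state-feedback," arXiv:1408.1800, 2014.

[16] H. Narayanan, "The principal lattice of partitions of a submodular function," *Linear Algebra Appl.*, 1991.

[17] S. Nitinawarat, C. Ye, A. Barg, P. Narayan, and A. Reznik, "Secret key generation for a pairwise independent network model," *IEEE Trans. Inf. Theory*, 2010.

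[18] M. Thorup, "Fully-dynamic min-cut," *Combinatorica*, 2007.

[19] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," FOCS, 2010.

[20] T. T. Cai, Y. Wang, and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," preprint, 2023.

[21] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[22] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[23] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[24] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, 1991.
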